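# How Small Must a Chart Be? Localization of the Geodesic Loss Needs Exactly $d-2$ Derivatives of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zhang and Ding (2018) analyze image-to-image translation through mean geodesic distances between the charts of an image manifold. They argue that the identity loss selects the correct pairing of charts, and that local tasks have smaller error than the global task. Their setting keeps the charts far apart. We ask how small the charts must be for both statements to hold when charts may touch or overlap. On a manifold of dimension $d\ge3$, a safe chart size is guaranteed by bounds on the injectivity radius, the curvature and its first $d-2$ covariant derivatives. With $d-3$ derivatives no size is safe, even if the distance is replaced by any regular increasing function of it. If the last derivative is bounded by $\Lambda$, the worst-case safe size has order $\Lambda^{-1/d}$. We also find the exact threshold for every power $0<\alpha<2$ of the distance. This determines which curvature bounds give a uniform existence radius for fractional Brownian fields.

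## 1. Introduction

The translation model of Isola et al. (2017) trains a generator with an adversarial loss and an identity loss. Pan et al. (2018) place the target images on a Riemannian manifold $(\mathcal N,\tau)$, with geodesic distance $\rho$, and study

$$\min_G\ W_1(G(\mu),\nu)+\lambda\,\mathbb E\,\rho(G(s),t).$$

Here $\nu$ is a uniform mixture of measures $\nu_1,\dots,\nu_K$ carried by charts. Their analysis is phrased through the Łukaszyk–Karmowski metric, whose intrinsic form is

$$D_{LK}(\nu,\nu')=\iint\rho(x,y)\,d\nu(x)\,d\nu'(y).$$

Two of their interpretations concern us.

- *Rectification.* The adversarial loss cannot distinguish between pairings of charts, and the identity loss selects the correct one.
- *Benefit of Localization.* The average error of the local tasks is at most the error of the global task.

Their inner-relatedness assumption says that each point is at least as close to every point of its own chart as to any point of another chart. It fails as soon as two charts touch. One may hope to replace it by smallness of the charts, since a small chart on a manifold of bounded curvature is nearly Euclidean. This leads to our question: **which geometric bounds determine how small is small enough?**

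Both interpretations are inequalities of *negative type* (Proposition 2.1). Negative type holds in Euclidean space (Schoenberg, 1938), on spheres (see Lyons, 2020), and in real and complex hyperbolic spaces (Faraut & Harzallah, 1974). It fails on compact manifolds of dimension at least two that are not simply connected (Venet, 2016), and for the squared distance it forces flatness (Feragen et al., 2015). On a surface, Crofton's formula gives negative type on small convex balls, in the manner of Morozova & Chentsov (1968). Bounds on curvature and injectivity radius therefore suffice when $d=2$. In higher dimensions, Aurzada & Helmer (2026) list even the local question as open. Our subject is the dependence of the radius on the geometry, and we know of no earlier result on it.

The behavior of surfaces does not persist, and each additional dimension costs one derivative of curvature. We prove sufficiency in Section 3 and necessity in Section 4, and combine them in Section 5. Complete proofs are in Appendix A. They use no theorem of Pan et al.

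Our contributions are the following.

1. A uniform comparison of intrinsic and Euclidean energies at the critical number of derivatives (Theorem 3.1).
2. Almost flat tori on which both interpretations fail for arbitrarily small charts (Theorem 4.1).
3. The exact threshold for every exponent, and the sharp order of the safe chart size (Theorem 5.1).
4. The sharp Hölder regularity of a metric for local negative type (Corollary 5.2).

## 2. Preliminaries

### 2.1 Target Manifolds of Bounded Geometry

Throughout, $d\ge3$ and $R$ denotes the curvature tensor.

**Definition 2.1.** For an integer $k\ge0$, the class $\mathfrak N(d,k)$ consists of the smooth, complete, connected Riemannian $d$-manifolds with injectivity radius at least $1$ and $|\nabla^jR|\le1$ for $0\le j\le k$.

A *profile* is a continuous function $F$ on $[0,\infty)$ that is $C^2$ with $F'>0$ on $(0,\infty)$, and for which $tF'(t)$ and $t^2F''(t)$ are bounded near $0$. Examples are $t^\alpha$, $1-e^{-ct}$ and $\sqrt{1+t^2}$. For compactly supported probability measures, put

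$$D_F(\nu,\nu')=\iint F(\rho)\,d\nu\,d\nu',\qquad \mathcal E_F(\nu,\nu')=2D_F(\nu,\nu')-D_F(\nu,\nu)-D_F(\nu',\nu').$$

We call $\mathcal E_F$ the *energy*, and we use the subscript $\alpha$ when $F(t)=t^\alpha$. Thus $D_1=D_{LK}$. A compact set has *negative type* if $\mathcal E_1\ge0$ for measures on it. It has *strong negative type* if, in addition, equality forces $\nu=\nu'$.

### 2.2 Losses on Paired Charts

A *chart system of size $r$* is a finite family of probability measures $\nu_1,\dots,\nu_K$ whose supports have diameter at most $r$. No separation is assumed.

Consider a generator that sends the $i$-th source measure to $\nu_{p(i)}$, where $p\in\mathrm{Sym}(K)$. Its adversarial loss is zero for every $p$. As in the product form of the paired-chart objective of Pan et al., we take the output and the true target to be independent given the chart. The identity loss is then

$$\mathcal L(p)=\frac1K\sum_iD_F(\nu_{p(i)},\nu_i).$$

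With $\bar\nu=\frac1K\sum_i\nu_i$, the intrinsic versions of the two errors in their Proposition 5.1 have expectations

$$\epsilon^{local}=\frac1K\sum_iD_F(\nu_i,\nu_i),\qquad \epsilon^{global}=D_F(\bar\nu,\bar\nu).$$

**Proposition 2.1.** *For $r>0$, the following are equivalent.*

*(a) $\mathcal E_F(\nu,\nu')\ge0$ whenever each support has diameter at most $r$.*

*(b) Every chart system of size $r$ satisfies $\mathcal L(\mathrm{id})\le\mathcal L(p)$ for all $p$.*

*(c) Every chart system of size $r$ satisfies $\epsilon^{local}\le\epsilon^{global}$.*

*They hold if $\mathcal E_F\ge0$ within every closed ball of radius $2r$.*

*Proof.* Expanding the definitions gives

$$\mathcal L(p)-\mathcal L(\mathrm{id})=\frac1{2K}\sum_i\mathcal E_F(\nu_i,\nu_{p(i)}),\qquad \epsilon^{global}-\epsilon^{local}=\frac1{2K^2}\sum_{i,j}\mathcal E_F(\nu_i,\nu_j).$$

So (a) implies (b) and (c), and $K=2$ gives the converses. If two supports are more than $r$ apart, their energy is positive because $F$ increases. Otherwise they lie in one closed ball of radius $2r$. ∎

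**Definition 2.2 (Safe Chart Size).** Let $r_F(\mathcal N)$ be the supremum of the $r$ for which these statements hold, or $0$ if there is no such $r$.

## 3. Equivalence of Intrinsic and Euclidean Energies

Lemma 5.1 of Pan et al. compares $D_{LK}$ on the manifold with $D_{LK}$ in coordinates. Such a comparison does not determine the sign of the energy, whose terms can cancel almost completely. We compare the energies themselves.

**Theorem 3.1 (Uniform Equivalence of Energies).** *Let $0<\alpha<2$, and let $k\ge d+\alpha-3$ be an integer. There are constants $r_0,C>0$, depending only on $d,k,\alpha$ and satisfying $Cr_0\le\frac12$, with the following property. If $\mathcal N\in\mathfrak N(d,k)$ and $r\le r_0$, then every closed ball of radius $r$ lies in a chart $\psi$ such that*

$$\big|\mathcal E_\alpha(\nu,\nu')-\mathcal E_\alpha(\psi(\nu),\psi(\nu'))\big|\le Cr\,\mathcal E_\alpha(\psi(\nu),\psi(\nu'))$$

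*for all probability measures $\nu,\nu'$ on the ball. The energy of the images is taken in Euclidean $\mathbb R^d$. In particular, $\mathcal E_\alpha(\nu,\nu')>0$ unless $\nu=\nu'$.*

*Sketch of Proof.* Take $\alpha=1$ and $k=d-2$. The Euclidean energy is a squared Sobolev norm of order $-(d+1)/2$. The kernel $\rho-|x-y|$ must therefore absorb $d+1$ derivatives, while the hypothesis bounds only $d$ derivatives of $\rho$.

The eikonal equation supplies the missing derivative. It shows that moving either endpoint along the connecting geodesic costs no regularity. Averaging along geodesics then gains half a derivative at each endpoint. Finally we sum this estimate over dyadic distances from the diagonal. See Appendix A.1–A.3.

The gain of half a derivative is the velocity averaging effect of Golse et al. (1988). It is also familiar for the geodesic ray transform (Stefanov & Uhlmann, 2004). We prove the version needed here, because its constant must depend on few derivatives.

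## 4. Failure Below the Threshold

**Theorem 4.1 (Wrong Pairing on Almost Flat Tori).** *Let $r,\delta>0$. In each case below, there is a smooth metric on the $d$-torus with injectivity radius at least $1/\delta$ and the stated curvature bounds, together with two probability densities satisfying $\mathcal E_F(\nu_1,\nu_2)<0$. The densities are carried by disjoint open sets whose union has diameter at most $r$.*

*(a) $F(t)=t^\alpha$ with $0<\alpha<2$, and $|\nabla^jR|\le\delta$ for all $0\le j<d+\alpha-3$. When $\alpha=1$, we can also require $|\nabla^{d-2}R|\le C_dr^{-d}$.*

*(b) $F$ is any given profile, and $|\nabla^jR|\le\delta$ for all $0\le j\le d-3$.*

*Sketch of Proof.* Use the corrugated metric $(1-a\cos\omega x_1)\,|dx|^2$. Let $\nu_1-\nu_2$ be a multiple of $\phi(x)\sin(\omega x_1/2)$, where $\phi$ is a bump function. The Euclidean energy of this function is $O(\omega^{-d-\alpha})$. Resonance with the corrugation adds a negative term of order $a/\omega$. The sign changes once $a$ is a large multiple of $\omega^{1-d-\alpha}$, while $|\nabla^jR|=O(a\omega^{j+2})$. See Appendix A.4.

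In this example, the two charts are interleaved families of thin slabs. The generator that exchanges them has zero adversarial loss and strictly smaller identity loss than the correctly paired generator. The objective prefers it for every $\lambda>0$.

## 5. Conditions for Rectification and Benefit of Localization

**Theorem 5.1 (Exact Threshold).** *Let $d\ge3$.*

*(a) For $0<\alpha<2$ and integers $k\ge0$,*

$$\inf_{\mathcal N\in\mathfrak N(d,k)}r_\alpha(\mathcal N)>0\quad\Longleftrightarrow\quad k\ge d+\alpha-3.$$

*Thus exactly $d-2$ derivatives are needed when $\alpha\le1$, and exactly $d-1$ when $\alpha>1$.*

*(b) For every profile $F$, the infimum of $r_F$ over $\mathfrak N(d,d-3)$ is zero.*

*(c) There are $c_d,C_d>0$ such that, for all $\Lambda\ge1$,*

$$c_d\Lambda^{-1/d}\le\inf\big\{r_1(\mathcal N):\mathcal N\in\mathfrak N(d,d-3),\ |\nabla^{d-2}R|\le\Lambda\big\}\le C_d\Lambda^{-1/d}.$$

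*Proof.* If $k\ge d+\alpha-3$, then Theorem 3.1 and Proposition 2.1 give $r_\alpha\ge r_0/2$. Theorem 4.1 with $\delta=1$ gives the converse, and also (b).

For (c), multiplying lengths by $\Lambda^{1/d}$ divides $|\nabla^jR|$ by $\Lambda^{(j+2)/d}$. The rescaled manifold lies in $\mathfrak N(d,d-2)$, which gives the lower bound. For the upper bound, apply Theorem 4.1(a) with $r$ chosen so that its bound on $|\nabla^{d-2}R|$ equals $\Lambda$. ∎

The threshold is also visible on a single manifold of finite smoothness.

**Corollary 5.2.** *If a Riemannian metric is of class $C^{d-1,1}$ in coordinates, every point has a neighborhood of strong negative type. There is a metric on $\mathbb R^d$, of class $C^{d-1,\theta}$ for every $\theta<1$, for which no neighborhood of the origin has negative type.*

*Proof.* See Appendix A.5.

**Discussions & Interpretations.** By Schoenberg's theorem, $\mathcal E_\alpha\ge0$ on a ball exactly when $e^{-c\rho^\alpha}$ is positive definite there for all $c>0$. This is also the condition for a fractional Brownian field of index $\alpha/2$ to exist on the ball (see Venet, 2016). Theorems 3.1 and 4.1 therefore give the same threshold for those objects. We note three further points.

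- Small metric distortion does not justify treating a chart as Euclidean when losses are compared. The tori of Theorem 4.1 can be taken arbitrarily close to flat ones in distortion and in curvature.
- Changing the profile does not remove the obstruction. In particular, the threshold for $\rho^\alpha$ stays at $d-2$ as $\alpha$ decreases to zero.
- The failure is a worst-case statement. It uses oscillating densities, and the margin in favor of the wrong pairing is small. We do not claim that it occurs for Gaussian chart measures.

## 6. Conclusion and Further Directions

Rectification and Benefit of Localization hold without separation for all sufficiently small charts. A uniform meaning of "sufficiently small" requires exactly $d-2$ derivatives of curvature. We have not determined how the constants depend on $d$. Our examples also rely on the totally geodesic hyperplanes of flat space. It would be interesting to know whether rougher perturbations are harmless around a metric with no totally geodesic hypersurfaces.

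## References

Aurzada, F. and Helmer, M. Persistence probabilities of fractional Lévy fields indexed by hyperbolic space and other Riemannian manifolds. arXiv:2608.17463, 2026.

Calderón, A. P. and Zygmund, A. Singular integral operators and differential equations. *Amer. J. Math.*, 79, 1957.

Faraut, J. and Harzallah, K. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 24, 1974.

Feragen, A., Lauze, F., and Hauberg, S. Geodesic exponential kernels: when curvature and linearity conflict. In *CVPR*, 2015.

Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76, 1988.

Hebey, E. and Herzlich, M. Harmonic coordinates, harmonic radius and convergence of Riemannian manifolds. *Rend. Mat. Appl.*, 17, 1997.

Isola, P., Zhu, J.-Y., Zhou, T., and Efros, A. A. Image-to-image translation with conditional adversarial networks. In *CVPR*, 2017.

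Lyons, R. Strong negative type in spheres. *Pacific J. Math.*, 307, 2020.

Morozova, E. A. and Chentsov, N. N. P. Lévy's random fields. *Theory Probab. Appl.*, 13, 1968.

Pan, X., Zhang, M., and Ding, D. Theoretical analysis of image-to-image translation with adversarial learning. In *ICML*, 2018.

Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

Stefanov, P. and Uhlmann, G. Stability estimates for the X-ray transform of tensor fields and boundary rigidity. *Duke Math. J.*, 123, 2004.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 35, 2007.

Venet, N. On the existence of fractional Brownian fields indexed by manifolds with closed geodesics. arXiv:1612.05984, 2016.

## Appendix A. Detailed Proofs

Let $B_r$ be the Euclidean ball of radius $r$ about the origin, let $\rho_0=|x-y|$, and let $\|\cdot\|_t$ be the norm of $H^t(\mathbb R^d)$. For a kernel $Q$, put

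$$\langle Q;f,h\rangle=\iint Q(x,y)f(x)h(y)\,dx\,dy,\qquad \|Q\|_{t,t'}=\sup_{f,h}\frac{|\langle Q;f,h\rangle|}{\|f\|_{-t}\|h\|_{-t'}},$$

where $f,h$ range over nonzero Schwartz functions. This is the operator norm from $H^{-t'}$ to $H^t$. It is nondecreasing in both indices, and bounds for it interpolate.

In A.1–A.3, we fix $\alpha$ and $k$ as in Theorem 3.1 and put $s=(d+\alpha)/2$. Then

$$k\ge1,\qquad s\le\frac{k+3}2\le k+1.$$

Constants depend only on $d,k,\alpha$. A smooth metric $\tau$ on a ball is *$\varepsilon$-flat* if its coordinate components and those of its curvature satisfy

$$\|\tau-I\|_{C^{k+1}}+\|R\|_{C^k}\le\varepsilon.$$

In A.1 and A.2, $\tau$ is $\varepsilon$-flat on $B_{100}$, with $\varepsilon$ below a small constant.

### A.1 The Distance and Frozen Kernels

**Lemma A.1.** *Any $x,y\in B_{20}$ are joined by a unique minimizing geodesic. The functions $w(x,y)=\exp_x^{-1}y$ and $\rho^2$ are smooth on $B_{20}\times B_{20}$, and there*

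$$\|w-(y-x)\|_{C^{k+1}}+\|\rho^2-\rho_0^2\|_{C^{k+2}}\le C\varepsilon.$$

*Proof.* Let $\gamma$ be a geodesic and $J$ a Jacobi field with covariant derivative $P$. In coordinates,

$$\dot\gamma=v,\quad \dot v=-\Gamma(v,v),\quad \dot J=P-\Gamma(v,J),\quad \dot P=-\Gamma(v,P)-R(J,v)v.$$

On bounded sets, this system differs by $O(\varepsilon)$ in $C^k$ from the linear system with $\Gamma=R=0$. Gronwall's inequality, applied to the system and its first $k$ variational equations, shows that the time-one maps also differ by $O(\varepsilon)$ in $C^k$. We use this for $x\in B_{20}$ and $v\in B_{50}$, so the geodesics stay in $B_{75}$.

The derivative of $(x,v)\mapsto\exp_xv$ in the direction $(b,b')$ is $J(1)$, where $J(0)=b$ and $P(0)=b'+\Gamma(v,b)$. This derivative is therefore $O(\varepsilon)$-close in $C^k$ to its flat value. Hence

$$\|\exp_xv-x-v\|_{C^{k+1}}\le C\varepsilon.$$

It follows that $\exp_x$ maps $B_{50}$ diffeomorphically onto a set containing $B_{20}$. Implicit differentiation gives the estimate for $w$.

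By comparison with the segment, minimizing paths from $x$ to $y$ exist, stay in $B_{45}$, and have initial velocity in $B_{50}$ when parametrized by $[0,1]$. That velocity must be $w$, so $\rho=|w|_{\tau(x)}$. The first variation formula gives $\partial_x\rho^2=-2\tau(x)w$, which is $O(\varepsilon)$-close in $C^{k+1}$ to $2(x-y)$. Symmetry in $x,y$ completes the proof. ∎

The next lemma uses the spherical harmonic expansion of Calderón & Zygmund (1957).

**Lemma A.2.** *Let $t,t'\ge0$ and $t+t'=d+\kappa>0$. There is an integer $N$ with the following property. Suppose that $b(x,\sigma)$, defined on $B_{30}\times S^{d-1}$, has all mixed derivatives of order at most $\lceil t\rceil$ in $x$ and at most $N$ in $\sigma$ bounded by $A$. Then, for $\chi\in C_c^\infty(B_{20}\times B_{20})$,*

$$\Big\|\chi\;b\Big(x,\frac{x-y}{|x-y|}\Big)|x-y|^\kappa\Big\|_{t,t'}\le CA\|\chi\|_{C^N}.$$

*Proof.* Let $\zeta\in C_c^\infty(\mathbb R^d)$, let $g$ be smooth on the sphere, and fix an integer $M>d+\kappa$. Decompose $\zeta(z)g(z/|z|)|z|^\kappa$ smoothly into dyadic annuli. By integration by parts, the piece at radius $\ell$ has Fourier transform at most $C_\zeta\|g\|_{C^M}\ell^{d+\kappa}(1+\ell|\xi|)^{-M}$. Summing gives

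$$\big|\big(\zeta g|z|^\kappa\big)^{\wedge}(\xi)\big|\le C_\zeta\|g\|_{C^M}(1+|\xi|)^{-d-\kappa}.\tag{1}$$

So convolution with this function maps $H^{-t'}$ to $H^t$. Take $\zeta=1$ on $B_{40}$.

Cut $b$ off in $x$ outside $B_{20}$, and expand it in orthonormal spherical harmonics as $\sum_mb_m(x)g_m(\sigma)$. In degree $n$ we have $\|b_m\|_{C^{\lceil t\rceil}}\le CA(1+n)^{-N}$ for even $N$. The number of harmonics of degree $n$ and their $C^M$ norms grow polynomially in $n$. Functions bounded in $C^{\lceil t\rceil}$ multiply $H^t$ boundedly, so for large $N$ the operator norms sum to at most $CA$.

Finally, expand $\chi$ as a Fourier integral. Multiplication by $e^{i\xi\cdot x}$ has norm at most $C(1+|\xi|)^t$ on $H^{-t}$, and likewise for $t'$. Inserting $\chi$ thus costs at most $C\|\chi\|_{C^N}$ for large $N$. ∎

We apply this with $b=|\sigma|_{\tau(x)}^\alpha-1$ and $t=t'=s$, which is allowed because $\lceil s\rceil\le k+1$. Writing $\rho_1=|x-y|_{\tau(x)}$, we obtain

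$$\|\chi(\rho_1^\alpha-\rho_0^\alpha)\|_{s,s}\le C\varepsilon\|\chi\|_{C^N}.\tag{2}$$

### A.2 Gaining the Last Derivative

**Lemma A.3.** *Let $\theta(t)$ be $1$ or $1-t$. For $f\in C_c^\infty(B_{10})$ and a $\tau$-unit vector $v$ at $x\in B_{20}$, put*

$$\mathcal A_\theta f(x,v)=\int_0^1\theta(t)f(\exp_xtv)\,dt.$$

*Then $\|\mathcal A_\theta f\|_{L^2(dL)}\le C\|f\|_{-1/2}$, where $dL$ is Liouville measure.*

*Proof.* We may take $f$ real. Put $\Theta(r)=\int_0^{1-r}\theta(t)\theta(t+r)\,dt$ for $0\le r\le1$, and $\Theta(r)=0$ for $r>1$. This function is Lipschitz. Since $\mathcal A_\theta f$ vanishes for $x\notin B_{12}$, invariance of $dL$ under the geodesic flow gives

$$\|\mathcal A_\theta f\|_{L^2}^2=2\int_0^1\Theta(r)\int f(x)f(\exp_xrv)\,dL\,dr.$$

After the substitution $y=\exp_xrv$, this equals $\langle Q;f,f\rangle$, where

$$Q=m(x,y)\,|w|_{\tau(x)}^{1-d},\qquad m=2\Theta(\rho)\det\tau(x)\,\det\partial_yw.$$

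The kernel $Q$ is symmetric on $B_{11}\times B_{11}$, because $dL$ is also invariant under $v\mapsto-v$.

By Lemma A.1, $w$ is bounded in $C^2$, so $m$ has a bounded Lipschitz norm. On the diagonal, $w=0$ and $\partial_yw=-\partial_xw=I$. Hence $w-(y-x)=O(\rho_0^2)$, with gradient $O(\rho_0)$. For $Q_0=m(x,x)\rho_1^{1-d}$, we conclude that

$$|Q-Q_0|\le C\rho_0^{2-d},\qquad|\partial_x(Q-Q_0)|\le C\rho_0^{1-d}.$$

Both bounds are locally integrable. By the first, differentiation produces no boundary term on the diagonal.

Take a symmetric cutoff $\chi$ supported in $B_{11}\times B_{11}$ and equal to $1$ on $B_{10}\times B_{10}$. Schur's test gives $\|\chi(Q-Q_0)\|_{1,0}\le C$. Since $m(x,x)=2\Theta(0)\det\tau(x)$, Lemma A.2 gives $\|\chi Q_0\|_{1,0}\le C$. Thus $\|\chi Q\|_{1,0}\le C$, and by symmetry $\|\chi Q\|_{0,1}\le C$. Interpolation yields $\|\chi Q\|_{1/2,1/2}\le C$. ∎

On $\Omega=\{(x,y)\in B_9\times B_9:|x-y|>1/4\}$, define the vector fields

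$$X=\sum_{i,j}\tau^{ij}(x)\,\partial_{x_j}\rho\;\partial_{x_i},\qquad Y=\sum_{i,j}\tau^{ij}(y)\,\partial_{y_j}\rho\;\partial_{y_i}.$$

Each moves one endpoint away from the other along the connecting geodesic. Put

$$[u]=\sup_\Omega\big(|u|+|Xu|+|Yu|+|YXu|\big).$$

**Lemma A.4.** *For $u\in C_c^\infty(\Omega)$, we have $\|u\|_{1/2,1/2}\le C[u]$.*

*Proof.* After multiplying by a fixed cutoff, we may assume that the test functions $f,h$ are supported in $B_{10}$. Let $v=-w/\rho$ be the unit vector at $x$ pointing away from $y$. Define functions on $\Omega$ by

$$f_0=\mathcal A_1f(x,v),\qquad f_1=\mathcal A_{1-t}f(x,v).$$

Polar coordinates for $y$ about $x$, together with Lemma A.3, give $\|f_i\|_{L^2(\Omega)}\le C\|f\|_{-1/2}$.

Under $X$, the pair $(x,v)$ follows the geodesic flow. Under $Y$, it is fixed. Integration by parts in $t$ therefore gives

$$f(x)=f_0-Xf_1,\qquad Yf_0=Yf_1=0.$$

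In the same way, $h(y)=h_0-Yh_1$, with $Xh_i=0$ and $\|h_i\|_{L^2(\Omega)}\le C\|h\|_{-1/2}$. Since $XYh_1=X(h_0-h)=0$, we have

$$f(x)h(y)=f_0h_0-X(f_1h_0)-Y(f_0h_1)+XY(f_1h_1).$$

Multiply by $u$ and integrate by parts, using $X^*=-X-\operatorname{div}X$ and the corresponding formula for $Y^*$. The functions $\operatorname{div}X$, $\operatorname{div}Y$ and $Y\operatorname{div}X$ involve at most three derivatives of $\rho$ and one of $\tau$. They are bounded by Lemma A.1, because $k\ge1$. Hence $u$, $X^*u$, $Y^*u$ and $Y^*X^*u$ are bounded by $C[u]$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.5.** *Let $\partial=\partial_x^\beta\partial_y^{\beta'}$, where $|\beta|,|\beta'|\le k+1$ and $|\beta|+|\beta'|\le k+2$. Then $[\partial(\rho^\alpha-\rho_0^\alpha)]\le C\varepsilon$.*

*Proof.* Call an expression *tame* if it is a polynomial, with coefficients independent of $\tau$, in the following quantities:

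- real powers of $\rho$;
- derivatives of $\rho$ of order at most $k+2$;
- derivatives of $\tau^{-1}(x)$ and $\tau^{-1}(y)$ of order at most $k+1$.

By Lemma A.1, a tame expression differs on $\Omega$ by $O(\varepsilon)$ from its value for $\tau=I$.

Let $\partial'$ be a coordinate derivative of order $p$ in $x$ and $q$ in $y$, with $1\le p+q\le k+2$. Apply it to the eikonal equation

$$\sum_{i,j}\tau^{ij}(x)\,\partial_{x_i}\rho\,\partial_{x_j}\rho=1.$$

The terms in which all of $\partial'$ falls on one factor of $\rho$ add up to $2X\partial'\rho$. In every other term, each factor of $\rho$ carries at most $p+q$ derivatives, of which at most $q$ are in $y$. This argument and its counterpart in $y$ give two facts.

(i) If $p\le k+1$, then $X\partial'\rho$ is tame, does not involve $\tau(y)$, and has at most $q$ derivatives in $y$ on each factor of $\rho$.

(ii) If $q\le k+1$, then $Y\partial'\rho$ is tame.

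Also, $X\rho=Y\rho=1$, and $Y$ annihilates functions of $x$.

Now $\partial(\rho^\alpha)$ is a polynomial in powers of $\rho$ and in derivatives $\partial'\rho$ with $p\le|\beta|$ and $q\le|\beta'|$. By (i) and (ii), $Z\partial(\rho^\alpha)$ is tame for each $Z\in\{1,X,Y,YX\}$. Let $Z_0$ be the corresponding flat operator. Then

$$Z\partial(\rho^\alpha-\rho_0^\alpha)=\big(Z\partial(\rho^\alpha)-Z_0\partial(\rho_0^\alpha)\big)-(Z-Z_0)\partial(\rho_0^\alpha).$$

The first term is $O(\varepsilon)$ by tameness. So is the second, because the coefficients of $X,Y$ are $O(\varepsilon)$-close in $C^1$ to the flat ones, and every derivative of $\rho_0^\alpha$ is bounded on $\Omega$. ∎

We now combine these lemmas. Let $\chi\in C_c^\infty(\Omega)$ and $u=\chi(\rho^\alpha-\rho_0^\alpha)$, and enlarge $N$ if necessary. By Leibniz's rule and Lemmas A.4 and A.5,

$$\|\partial u\|_{1/2,1/2}\le C\varepsilon\|\chi\|_{C^N}$$

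for every $\partial$ allowed in Lemma A.5.

Every test function can be written as $f=\sum_{|\beta|\le p}\partial^\beta f_\beta$ with $\|f_\beta\|_{-1/2}\le C\|f\|_{-p-1/2}$, by expanding $f=(1-\Delta)^p(1-\Delta)^{-p}f$. Integration by parts therefore bounds $\|u\|_{p+1/2,\,q+1/2}$ for $(p,q)=(k+1,1)$ and for $(p,q)=(1,k+1)$. Interpolating halfway gives the index $(k+3)/2\ge s$ in both variables. Together with (2), this proves

$$\|\chi(\rho^\alpha-\rho_1^\alpha)\|_{s,s}\le C\varepsilon\|\chi\|_{C^N}\qquad\text{for }\chi\in C_c^\infty(\Omega).\tag{3}$$

### A.3 Proof of Theorem 3.1

**Proposition A.6.** *Let $\tau$ be $\varepsilon$-flat on $B_{200}$, with $\varepsilon$ sufficiently small. For probability measures compactly supported in $B_{1/2}$, the energies for $\tau$ and for $I$ satisfy*

$$|\mathcal E_\alpha^\tau-\mathcal E_\alpha^I|\le C\varepsilon\,\mathcal E_\alpha^I.$$

*Proof.* We first show that, for real $f\in C_c^\infty(B_{1/2})$,

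$$|\langle\rho^\alpha-\rho_0^\alpha;f,f\rangle|\le C\varepsilon\|f\|_{-s}^2.\tag{4}$$

By (2), it suffices to treat $\rho^\alpha-\rho_1^\alpha$.

Choose a smooth $\eta$, compactly supported in $\{1/2<|z|<2\}$, with $\sum_{j\ge0}\eta(2^jz)=1$ for $0<|z|\le1$. Choose $\phi\in C_c^\infty(B_1)$ whose translates by $\mathbb L=d^{-1}\mathbb Z^d$ sum to $1$. On $B_{1/2}\times B_{1/2}$, our kernel is the sum of

$$Q_{\ell,z}=\phi\Big(\frac{x-z}\ell\Big)\,\eta\Big(\frac{x-y}\ell\Big)(\rho^\alpha-\rho_1^\alpha),\qquad\ell=2^{-j},\quad z\in\ell\mathbb L\cap B_2.$$

Fix $\ell,z$, and put

$$M=\tau(z)^{-1/2},\qquad Tu=z+\ell Mu,\qquad\tilde\tau(u)=M\tau(Tu)M.$$

We have $\tilde\tau(0)=I$. Each derivative of the metric gains a factor $\ell$, and the curvature gains $\ell^2$. So $\tilde\tau$ is $C\varepsilon\ell$-flat on $B_{100}$.

Under $T$, the functions $\rho$ and $\rho_1$ become $\ell\tilde\rho$ and $\ell\tilde\rho_1$. The cutoff becomes $\phi(Mu)\eta(M(u-u'))$, which is supported in $\Omega$ and uniformly bounded in $C^N$. Apply (3) to $\tilde\tau$, and undo the linear map $M$, which changes Sobolev norms by a bounded factor. With $f_\ell(u)=f(\ell u)$ and a fixed $\zeta\in C_c^\infty$ equal to $1$ on $B_3$, we obtain

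$$|\langle Q_{\ell,z};f,f\rangle|\le C\varepsilon\ell\cdot\ell^{2d+\alpha}\,\|\zeta(\cdot-z/\ell)f_\ell\|_{-s}^2.$$

For integers $t\ge0$, bounded overlap gives

$$\Big\|\sum_{n\in\mathbb L}\zeta(\cdot-n)h_n\Big\|_t^2\le C\sum_n\|h_n\|_t^2.$$

By interpolation this holds for $t=s$. Its dual is the first inequality below:

$$\sum_{n\in\mathbb L}\|\zeta(\cdot-n)f_\ell\|_{-s}^2\le C\|f_\ell\|_{-s}^2\le C\ell^{-d}\int\frac{|\hat f(\xi)|^2\,d\xi}{(1+\ell^2|\xi|^2)^s}\le C\ell^{-2d-\alpha}\|f\|_{-s}^2.$$

Scale $\ell$ therefore contributes at most $C\varepsilon\ell\|f\|_{-s}^2$. Summing over $\ell$ proves (4).

If $\int f=0$, the Fourier formula for the Euclidean energy (Székely et al., 2007, Lemma 1) gives

$$-\langle\rho_0^\alpha;f,f\rangle=c_{d,\alpha}\int\frac{|\hat f(\xi)|^2}{|\xi|^{d+\alpha}}\,d\xi\ge c\|f\|_{-s}^2.\tag{5}$$

Apply (4) and (5) to mollifications of $\nu-\nu'$. Both kernels are continuous, so the resulting inequality passes to the limit. ∎

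To pass to a manifold, we use the following theorem of Hebey & Herzlich (1997).

> If a complete $d$-manifold has injectivity radius at least $1$ and $|\nabla^j\mathrm{Ric}|\le A$ for $0\le j\le k$, then every ball of a radius $r_H(d,k,A)>0$ carries harmonic coordinates in which $\frac12I\le\tau\le2I$ and $\|\tau\|_{C^{k+1}}\le C(d,k,A)$.

Take such coordinates about the center of the given ball. By completeness, their image contains a Euclidean ball of fixed radius about the image of the center. The components of $R$ are bounded in $C^k$, since their derivatives up to order $k$ are expressed through $R,\dots,\nabla^kR$ and at most $k-1$ derivatives of $\Gamma$.

Make an affine change so that the center is $0$ and $\tau(0)=I$, and call this chart $\psi$. Divide coordinates and lengths by $4r$. For small $r$, the new metric is $Cr$-flat on $B_{200}$, and the given ball lies in $B_{1/3}$. Minimizing paths between its points stay in $B_2$, so distances in the chart agree with distances in $\mathcal N$. Proposition A.6 and homogeneity give the stated inequality. The Euclidean energy of distinct measures is positive by (5), which also holds for measures. ∎

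### A.4 Proof of Theorem 4.1

Let $\omega\ge1$ and $0<a\omega^2\le1/3$, and give $\mathbb R^d$ the metric $\tau=(1-a\cos\omega x_1)I$.

**Step 1: geometry.** Rescaling from the case $\omega=1$ gives

$$|\nabla^jR|\le C_ja\omega^{j+2}.\tag{6}$$

The conjugate radius is therefore at least $c(a\omega^2)^{-1/2}$. A unit-speed geodesic satisfies $|\ddot\gamma|\le Ca\omega$, so every geodesic loop has length at least $c/(a\omega)$.

Take the quotient by a cubic lattice whose period is a sufficiently large multiple of $2\pi/\omega$. Distances within $B_1$ are unchanged. By Klingenberg's lemma, the resulting torus has injectivity radius at least $c(a\omega^2)^{-1/2}$.

**Step 2: the distance.** For $x,y\in B_{1/2}$, put

$$z=y-x,\qquad m=\int_0^1\cos\omega(x_1+tz_1)\,dt,\qquad\Xi=\min(\omega,|z_1|^{-1})\ge1.$$

We claim that

$$|z|^2(1-am-8a^2\Xi^2)\le\rho^2\le|z|^2(1-am).\tag{7}$$

The quantity $\rho^2$ is the minimum of the action $\int_0^1(1-a\cos\omega\gamma_1)|\dot\gamma|^2dt$. The segment gives the upper bound.

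For the lower bound, write $\gamma=x+tz+q(t)$ with $q(0)=q(1)=0$, and put $\sigma=\|\dot q\|_{L^2}$. Then $|q|\le\sigma$. The primitive of $\omega\sin\omega(x_1+tz_1)$ that vanishes at $0$ is bounded by $2\Xi$ on $[0,1]$. Taylor's formula and integration by parts give

$$\int_0^1\cos\omega\gamma_1\,dt\le m+2\Xi\sigma+\tfrac12\omega^2\sigma^2.$$

The action is therefore at least

$$|z|^2+\sigma^2-a|z|^2\big(m+2\Xi\sigma+\tfrac12\omega^2\sigma^2\big)-a(2|z|\sigma+\sigma^2).$$

Since $|z|\le1\le\Xi$ and $a\omega^2\le1/3$, this is at least $|z|^2(1-am)+\frac12\sigma^2-4a|z|\Xi\sigma$. Minimizing in $\sigma$ proves (7).

We also have $|\rho/|z|-1|\le a$. For a profile $F$, Taylor's formula now gives

$$F(\rho)=F(|z|)-\tfrac a2|z|F'(|z|)\,m+O_F(a^2\Xi^2).\tag{8}$$

**Step 3: resonance.** Fix a nonzero radial function $0\le\phi\in C_c^\infty(B_{1/4})$. Put

$$f=\phi(x)\sin(\omega x_1/2),\qquad\Phi=\phi*\phi,\qquad g(z)=F(|z|)\Phi(z).$$

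The function $f$ is odd in $x_1$, so $\int f=0$. With $S=\omega(x_1+y_1)/2$ and $U=\omega z_1/2$, we have $m=\cos S\,\frac{\sin U}U$ and

$$f(x)f(y)=\tfrac12\phi(x)\phi(y)(\cos U-\cos S).$$

Consequently,

$$m\,f(x)f(y)=\phi(x)\phi(y)\frac{\sin U}U\Big(\tfrac12\cos U\cos S-\tfrac14\cos2S-\tfrac14\Big).$$

Integrate (8) against $f(x)f(y)$. At fixed $z$, the amplitudes are smooth in $x+y$, with uniform bounds. So all terms containing $\cos S$ or $\cos2S$ contribute $O(\omega^{-d-2})$. The remainder in (8) contributes $O(a^2\omega)$, because $\int_{\mathbb R}\min(\omega^2,t^{-2})\,dt=4\omega$. What is left is

$$\tfrac12\hat g(\omega e_1/2)+\frac a{4\omega}\int_{\mathbb R}\Psi(z_1)\frac{\sin(\omega z_1/2)}{z_1}\,dz_1,$$

where $\hat g(\xi)=\int g(z)e^{-i\xi\cdot z}dz$ and, writing $z=(z_1,z')$,

$$\Psi(z_1)=\int_{\mathbb R^{d-1}}|z|F'(|z|)\Phi(z)\,dz'.$$

The last integrand has gradient $O(1/|z'|)$, which is locally integrable in $z'$ because $d\ge3$. Thus $\Psi$ is Lipschitz with compact support, and the Dirichlet integral tends to $\pi\Psi(0)>0$. Put $c_0=\pi\Psi(0)/4$. As $\omega\to\infty$, uniformly in the allowed $a$,

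$$\langle F(\rho);f,f\rangle=\tfrac12\hat g(\omega e_1/2)+\frac a\omega\big(c_0+o(1)+O(a\omega^2)\big)+O(\omega^{-d-2}).\tag{9}$$

If (9) is positive, the normalized positive and negative parts of $f\,dx$ have $\mathcal E_F<0$. They are carried by the disjoint open sets $\{f>0\}$ and $\{f<0\}$.

**Step 4: case (a).** By (1), $|\hat g(\omega e_1/2)|\le C\omega^{-d-\alpha}$. Take $a=A\omega^{1-d-\alpha}$, where $A$ is a large constant depending only on $d,\alpha$. Then $a\omega^2\to0$, and (9) is positive for all large $\omega$.

Multiply all lengths by $r$. This preserves the sign of $\mathcal E_\alpha$, and the support now has diameter at most $r$. By (6),

$$|\nabla^jR|\le C_jA\,r^{-j-2}\,\omega^{j+3-d-\alpha}.$$

As $\omega\to\infty$, this tends to zero for $j<d+\alpha-3$, and the injectivity radius tends to infinity. For $\alpha=1$ and $j=d-2$, the bound is $C_dr^{-d}$.

**Step 5: case (b).** Choose $\phi$ supported in $B_{\min(r,1)/4}$. We claim that

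$$\limsup_{\omega\to\infty}\omega^d\hat g(\omega e_1/2)\ge0.$$

Otherwise, since $g$ is radial, $\hat g(\xi)\le-c|\xi|^{-d}$ for all large $\xi$. Then $\int\hat g(\xi)e^{-t|\xi|^2}d\xi\to-\infty$ as $t\downarrow0$. But this integral tends to $(2\pi)^dg(0)$, because $g$ is continuous with compact support. This proves the claim.

Take $a=b\omega^{1-d}$ with $b>0$ small, so that $a\omega^2\le b$. After multiplication by $\omega^d$, the expression (9) has upper limit at least $b(c_0-Cb)>0$. It is therefore positive for some large $\omega$. By Step 1, $|\nabla^jR|\le Cb$ for $j\le d-3$, and the injectivity radius is at least $cb^{-1/2}$. A sufficiently small $b$ meets all the requirements. ∎

### A.5 Proof of Corollary 5.2

Take $\alpha=1$ and $k=d-2$. Normalize a $C^{d-1,1}$ metric so that $\tau(0)=I$. For small $r$, the metric $\tau(rx)$ is $O(r)$-close to $I$ in $C^{d-1,1}(B_{201})$. Its mollifications are therefore $O(r)$-flat on $B_{200}$, and their distances converge uniformly. Proposition A.6 passes to the limit and gives strong negative type on a neighborhood of $0$.

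For the example, choose disjoint balls $B(z_i,3r_i)$ converging to the origin. Choose a cutoff $\zeta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. With $A$ as in Step 4, put

$$\tau=\Big(1-\sum_{i\ge1}h_i\Big)I,\qquad h_i(x)=A\omega_i^{-d}\,\zeta\Big(\frac{x-z_i}{r_i}\Big)\cos\frac{\omega_i(x-z_i)_1}{r_i}.$$

The $C^{d-1,\theta}$ norm of $h_i$ is at most $C(r_i)\,\omega_i^{\theta-1}$. Choose $\omega_i$ so large that (9) is positive and this norm is at most $2^{-i-2}$ for $\theta=i/(i+1)$. The sum then converges in $C^{d-1,\theta}$ for every $\theta<1$.

Minimizing paths between points of $B(z_i,r_i/4)$ stay in $B(z_i,2r_i)$. There the metric is a rescaled copy of the one in Step 4. So each of these balls carries two measures of negative energy, and every neighborhood of the origin contains one of the balls. ∎
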